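# Spectral filtering of non-linear plug-and-play denoisers: a sharp threshold at 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) methods often use one denoiser, trained at one noise variance $\sigma^2$, for data of varying quality. Hauptmann, Mukherjee, Schönlieb and Sherry adjust a linear denoiser by spectral filtering and ask whether this extends to non-linear denoisers. We study how far such an extension can remain statistically near-optimal. We work in $\mathbb R^d$ with white Gaussian noise, and assume that the denoiser is the exact posterior mean for a prior with finite second moment and is non-expansive. For every $\tau>1/\mathrm e$, a non-linear version of their filter then denoises at variance $\tau\sigma^2$ with at most $\tau/(1+\log\tau)$ times the Bayes risk, in every dimension. For contractive denoisers, a similar bound holds for every forward operator $A$ and noise variance at least $\sigma^2\|A\|^2/\mathrm e$. The threshold $1/\mathrm e$ is sharp. For every $\tau<1/\mathrm e$ and large $d$, any algorithm that evaluates the denoiser exactly at up to $\mathrm e^{cd}$ points has risk of order $d\sigma^2$ on some prior whose Bayes risk is exponentially small. The denoiser of this prior is exponentially close to a linear contraction, and the algorithm does asymptotically no better than linear spectral filtering.

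## 1 Introduction

We consider the recovery of an image $x\in\mathbb R^d$ from the measurement
$$y=Ax+\delta g, \tag{1}$$
where $A$ is a matrix and $g$ is standard Gaussian noise. The image is drawn independently of $g$ from a prior $\mu$ with finite second moment. The smallest possible mean squared error is the Bayes risk
$$\operatorname{mmse}=\mathbb E\,\|\mathbb E[x\mid y]-x\|^2 .$$

PnP methods [15] access the prior only through a denoiser. We take this denoiser to be perfectly trained at one noise level $\sigma$:
$$D(z)=\mathbb E[x\mid x+\sigma g=z]. \tag{2}$$

The noise level of the data is rarely $\sigma$, and in regularization theory it tends to zero. The strength of $D$ must therefore be adjusted. For linear denoisers, Hauptmann et al. [5] do this by filtering the spectrum of $D$, and they obtain a convergent regularization method. They leave open whether there is a reasonable counterpart for non-linear denoisers.

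For centered Gaussian priors, their basic filter does more than converge: it turns (2) into the optimal denoiser for any other noise level. We ask how much of this optimality survives when $D$ is non-linear but still non-expansive. It turns out that the noise variance can be divided by any number smaller than $\mathrm e$ at the price of a dimension-free factor in the risk. If it is divided by a larger number, no procedure with subexponentially many denoiser calls has such a guarantee.

Section 2 recalls spectral filtering and related work. Section 3 proves the upper bound, for general forward operators. Section 4 proves the lower bound, which already holds for $A=I$.

## 2 Regularization by PnP denoising at a single noise level

### 2.1 Linear denoisers

Suppose that $D$ is linear and symmetric with spectrum in $(0,1)$. Then $D=\operatorname{prox}_J$ for a quadratic functional $J$, and it is shown in [5] that
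$$\operatorname{prox}_{\tau J}=h_\tau(D),\qquad h_\tau(\lambda)=\frac{\lambda}{\tau+(1-\tau)\lambda}. \tag{3}$$
The main theorem of [5] states that PnP with this filter, or with a suitable generalization of it, is a convergent regularization.

If $\mu=\mathcal N(0,\Sigma)$, then $D=\Sigma(\Sigma+\sigma^2I)^{-1}$ and $h_\tau(D)=\Sigma(\Sigma+\tau\sigma^2I)^{-1}$. So for such priors, filtering is equivalent to retraining at variance $\tau\sigma^2$.

### 2.2 Non-linear denoisers

Every denoiser of the form (2) is the proximal operator of some functional $J$ [4]. This functional is convex exactly when $D$ is non-expansive, that is, when the density of $x+\sigma g$ is log-concave. All log-concave priors qualify, as do many discrete ones. In this case (3) has the non-linear form
$$h_\alpha(D):=\operatorname{prox}_{\alpha J}=D\circ\big(\alpha\,\mathrm{id}+(1-\alpha)D\big)^{-1},\qquad\alpha>0 .$$

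Other ways of changing the strength include denoiser scaling [18], Tweedie scaling [8] and reweighting the data term in a relaxed algorithm [6]. Convergent regularization for contractive denoisers is established in [3], and recovery guarantees for posterior-mean denoisers are given in [17].

The closest work that we know concerns exact transfer between noise levels. Liu [12] shows that one regularizer cannot in general reproduce the posterior means at two levels, and bounds the discrepancy from below. Liang, Wen and Lu [10] note that $J$ must change with the level for non-Gaussian priors, and that nearly identical denoisers can come from very different priors.

These results leave two possibilities. Filtering might still be near-optimal in risk, and a more elaborate algorithm might extract the missing information from exact values of $D$. We know of no earlier dimension-free guarantee of the first kind, or lower bound against the second. We now treat both.

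## 3 Filtering a non-expansive denoiser

Replacing $x$ by $x/\sigma$ and $A$ by $\sigma A$, we assume $\sigma=1$ in all lemmas and proofs. We write $\|v\|_M^2=\langle v,Mv\rangle$.

### 3.1 The underlying regularization functional

Define the smooth convex function
$$\phi(z)=\log\int \mathrm e^{\langle z,x\rangle-\|x\|^2/2}\,\mathrm d\mu(x).$$
Then $D=\nabla\phi$, and $x+g$ has the density $p(z)=(2\pi)^{-d/2}\mathrm e^{\phi(z)-\|z\|^2/2}$. Put $J=\phi^*-\frac12\|\cdot\|^2$, where $\phi^*$ is the convex conjugate. Since $\phi\le\frac12\|\cdot\|^2$, we have $J\ge0$.

If $D$ is Lipschitz with constant $b\le1$, then $\phi^*$ is $1/b$-strongly convex. Hence $J$ is convex with modulus $1/b-1$, and $D=\operatorname{prox}_J$.

**Lemma 1.** *For all $z,u\in\mathbb R^d$,*
$$-\log p(z)\le\tfrac d2\log 2\pi+J(u)+\tfrac12\|z-u\|^2. \tag{4}$$
*Moreover, if $a=\mathbb E[x\mid y]$ and $\mathcal I$ is the mutual information of $x$ and $y$ in (1), then*
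$$\mathbb E J(a)\le\mathcal I+\tfrac12\operatorname{mmse}. \tag{5}$$

*Proof.* Inequality (4) is a rearrangement of $\phi(z)\ge\langle z,u\rangle-\phi^*(u)$.

Let $\mu_y$ be the posterior. By the Donsker–Varadhan inequality, every $z$ satisfies
$$\langle z,a\rangle-\tfrac12\int\|x\|^2\,\mathrm d\mu_y-\phi(z)\le \mathrm{KL}(\mu_y\|\mu).$$
Taking the supremum over $z$ gives $J(a)\le\mathrm{KL}(\mu_y\|\mu)+\frac12\int\|x-a\|^2\,\mathrm d\mu_y$. Averaging over $y$ proves (5). ∎

Inequality (5) is close to the entropic stability inequalities of Chen and Eldan [2]. We will also use a standard form of Jensen's inequality.

**Lemma 2.** *If $\Theta\succ0$ and $0\preceq H\preceq I$ are symmetric, then $\det(I-H+\Theta H)\ge\exp\operatorname{tr}(H\log\Theta)$.*

*Proof.* The determinant equals that of $M=I-H+H^{1/2}\Theta H^{1/2}$. For a unit vector $v$, the number $\langle v,Mv\rangle$ is a convex combination of $1$ and the eigenvalues of $\Theta$. By concavity of the logarithm,
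$$\log\langle v,Mv\rangle\ge\langle v,H^{1/2}(\log\Theta)H^{1/2}v\rangle.$$
Now sum over an orthonormal eigenbasis of $M$. ∎

### 3.2 Near-optimal reconstruction

The operator $T=\sigma^2A^\top A/\delta^2$ compares the precision of the data with the precision at which $D$ was trained. We weight the data term by $C=I-\frac12\log T$, understood on $(\ker A)^\perp$, and run PnP with forward-backward splitting:
$$x_{k+1}=D\Big(x_k-\frac{\sigma^2}{\delta^2}\,CA^\top(Ax_k-y)\Big). \tag{6}$$
The weight is chosen so that two terms involving the Jacobian of the reconstruction cancel in the proof.

**Theorem 3.** *Let $\mu$ have finite second moment, and suppose that its denoiser (2) is Lipschitz with constant $b\in(0,1]$. Assume that $\|T\|\le\mathrm e$, and that $b<1$ or $A$ is injective. Then (6) converges to its unique fixed point $\hat x$, and*
$$\mathbb E\|\hat x-x\|_W^2\le\operatorname{mmse},\qquad W=(1-b)I+b\,T(I-\log T), \tag{7}$$
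*with the convention $0\log0=0$. In particular, $\mathbb E\|\hat x-x\|^2\le\operatorname{mmse}/(1-b)$ if $b<1$.*

*Proof.* The eigenvalues of $Q=CT$ are $t(1-\frac12\log t)$ for eigenvalues $t$ of $T$. They lie in $[0,\mathrm e/2]$ and vanish only for $t=0$. So (6) is a contraction with constant $b\|I-Q\|<1$. The last assertion follows from (7), because $t(1-\log t)\ge0$ on $[0,\mathrm e]$.

Assume first that $A$ is injective. Then $Y=A^\dagger y$ is a sufficient statistic, and $Y-x\sim\mathcal N(0,T^{-1})$ is independent of $x$. The fixed point $u=u(Y)=\hat x$ is characterized by
$$\eta:=Q(Y-u)\in\partial J(u). \tag{8}$$
Thus $Q^{1/2}u$ is the value at $Q^{1/2}Y$ of the proximal operator of $J\circ Q^{-1/2}$. It follows that $u$ is Lipschitz in $Y$, and that almost everywhere
$$\nabla u=Q^{-1/2}HQ^{1/2},\qquad H=H^\top,\quad 0\preceq H\preceq I .$$
Put $r=u-x$. For every matrix $M$ that is a function of $T$, Gaussian integration by parts gives
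$$\mathbb E\langle M(Y-x),r\rangle=\mathbb E\operatorname{tr}(MT^{-1}H). \tag{9}$$

*An upper bound on the mutual information.* Consider the Lipschitz map
$$\Phi(Y)=u+T^{1/2}(Y-u)=u+T^{1/2}Q^{-1}\eta .$$
Suppose that $\Phi(Y)=\Phi(Y')$. Then $u-u'=-T^{1/2}Q^{-1}(\eta-\eta')$. Since $\partial J$ is monotone and $T^{1/2}Q^{-1}\succ0$, this forces $\eta=\eta'$, hence $u=u'$ and $Y=Y'$. So $\Phi$ is injective, and
$$q=(p\circ\Phi)\,|\det\nabla\Phi|$$
has integral at most one.

The Jacobian $\nabla\Phi$ is similar to $T^{1/2}(I-H+T^{-1/2}H)$. Lemma 2 therefore gives
$$\log\det\nabla\Phi\ge\tfrac12\log\det T-\tfrac12\operatorname{tr}(H\log T).$$
The differential entropy of $Y$ is at most $-\mathbb E\log q(Y)$, and that of $Y-x$ equals $\frac d2\log(2\pi\mathrm e)-\frac12\log\det T$. Their difference is $\mathcal I$. Applying (4) with $z=\Phi(Y)$, we obtain
$$\mathcal I\le\mathbb EJ(u)+\tfrac12\mathbb E\|Y-u\|_T^2-\tfrac d2+\tfrac12\mathbb E\operatorname{tr}(H\log T).$$
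By (9), $\mathbb E\|Y-u\|_T^2=d-2\,\mathbb E\operatorname{tr}H+\mathbb E\|r\|_T^2$. Hence
$$\mathcal I\le\mathbb EJ(u)+\tfrac12\mathbb E\|r\|_T^2-\mathbb E\operatorname{tr}(CH). \tag{10}$$

*Comparison with the posterior mean.* Let $a=\mathbb E[x\mid Y]$. By (8) and the convexity modulus of $J$,
$$J(u)\le J(a)-\langle Q(Y-u),a-u\rangle-\tfrac12(1/b-1)\|a-u\|^2 .$$
Because $u$ is a function of $Y$, we have $\mathbb E\|a-u\|^2=\mathbb E\|r\|^2-\operatorname{mmse}$. For the same reason, and by (9),
$$\mathbb E\langle Q(Y-u),a-u\rangle=\mathbb E\langle Q(Y-u),x-u\rangle=\mathbb E\|r\|_Q^2-\mathbb E\operatorname{tr}(CH).$$
Together with (5), this yields
$$\mathbb EJ(u)\le\mathcal I+\tfrac1{2b}\operatorname{mmse}-\mathbb E\|r\|_Q^2-\tfrac12(1/b-1)\mathbb E\|r\|^2+\mathbb E\operatorname{tr}(CH). \tag{11}$$

All terms are finite, since $\mu$ has finite second moment, $u$ is Lipschitz and $J\ge0$. Insert (11) into (10). Both $\mathcal I$ and the trace terms cancel. As $2Q-T=T(I-\log T)$, multiplying by $2b$ gives (7).

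*Non-injective operators.* Now $b<1$. We may represent the sufficient statistic $A^\top y/\delta^2$ as $Tx+T^{1/2}g$, with $g\sim\mathcal N(0,I_d)$. Then $\hat x$ is the fixed point of
$$u\mapsto D\big(u-Q(u-x)+CT^{1/2}g\big).$$
Replace $T$ by $T+\varepsilon P$, where $P$ is the orthogonal projection onto $\ker A$ and $0<\varepsilon\le1$. This only adds observations, so it does not increase the Bayes risk. As $\varepsilon\to0$, the matrices $Q$, $CT^{1/2}$ and $W$ converge to their original values. The fixed points converge for every $(x,g)$, since all these maps are $b$-contractions. Fatou's lemma now gives (7). ∎

**Remark.** When $J$ is the indicator of a convex set, up to a constant, the map $\Phi$ rescales normal vectors to that set, as in the proof of Steiner's formula. The link between that formula and Gaussian coding is developed by Mourtada [13], and it motivated the use of $\Phi$ here.

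For $A=I$, the fixed point of (6) is the filtered denoiser.

**Corollary 4.** *Let $\mu$ have finite second moment and let $D$ be non-expansive. Let $A=I$ and $\delta^2=\tau\sigma^2$ with $\tau>1/\mathrm e$. Then*
$$\mathbb E\|h_\alpha(D)(y)-x\|^2\le\frac{\tau}{1+\log\tau}\operatorname{mmse},\qquad\alpha=\frac{2\tau}{2+\log\tau}.$$
*If moreover $\tau\le1$, then $k$ steps of (6) from $x_0=y$ approximate $h_\alpha(D)(y)$ to within $0.36^k\|y-h_\alpha(D)(y)\|$.*

*Proof.* Take $b=1$ in Theorem 3. Here $T=I/\tau$ and $Q=I/\alpha$, so (8) says that $\hat x=\operatorname{prox}_{\alpha J}(y)$. For $1/\mathrm e<\tau\le1$, the contraction constant is at most $1/\alpha-1<\mathrm e/2-1<0.36$. ∎

**Example.** Reducing the noise variance by 20% without retraining costs at most 3% in risk. Halving it costs at most a factor $1.63$. Both figures hold for every prior covered by Corollary 4, in every dimension.

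## 4 A lower bound for every filter

The bound in Corollary 4 diverges as $\tau\downarrow1/\mathrm e$. We show that no other filter, and no other algorithm, can pass this point.

An *$N$-call filter* is a measurable, possibly randomized algorithm with the following access to the problem. It receives $y$ and chooses at most $N$ points adaptively. It learns the exact value of $D$ at each of them and then returns an estimate of $x$. Its computations are unrestricted, but it has no other access to $\mu$.

**Theorem 5.** *Let $\sigma=1$, $A=I$ and $\delta^2=\tau$. Suppose that $b,\tau\in(0,1)$ satisfy*
$$\rho:=\frac{\tau}{\tau+(1-\tau)b}<\frac1{\mathrm e}. \tag{12}$$
*There are $c>0$ and $\varepsilon_d\to0$, depending only on $b$ and $\tau$, with the following property. For all large $d$ and every $N$-call filter with $N\le\mathrm e^{cd}$, there is a prior on $\mathbb R^d$ with finite second moment such that:*

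1. *$\|D(z)-bz\|\le\mathrm e^{-cd}$ and $\|\nabla D(z)-bI\|\le\mathrm e^{-cd}$ for all $z$;*
2. *$\operatorname{mmse}\le\mathrm e^{-cd}$;*
3. *the filter has risk at least $(1-\varepsilon_d)\,\tau h_\tau(b)\,d$, while the linear estimate $h_\tau(b)y$ has risk at most $(1+\varepsilon_d)\,\tau h_\tau(b)\,d$.*

Every $\tau<1/\mathrm e$ satisfies (12) when $b$ is close enough to $1$. By statement 1, the Jacobian of $D$, which is symmetric, has its spectrum in a compact subset of $(0,1)$. So $D$ satisfies the non-linear form of the hypotheses on the denoiser in [5].

The prior will be a cloud of atoms with Gaussian weights. The atoms are dense enough to be almost invisible at variance $1$, and sparse enough to be identified at variance $\tau$. This is a Poisson version of lattice Gaussian coding. The factor $\mathrm e$ is known there as the gap between the smoothing threshold and Poltyrev's decoding threshold [11, 14]. Our additional task is to hide the atoms from *exact* evaluations, whose linear combinations can amplify exponentially small signals.

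### 4.1 A random prior with an almost linear denoiser

Let $\gamma_t$ be the density of $\mathcal N(0,tI_d)$, and put
$$s=\frac b{1-b},\qquad v=\tau h_\tau(b)=\frac{s\tau}{s+\tau}=\rho b .$$
Choose $\kappa$ such that
$$\max\{0,\tfrac12\log2-\rho\}<\kappa<-\tfrac12\log(\mathrm e\rho). \tag{13}$$
This is possible because $\rho<1/\mathrm e$ and $2\rho-1-\log2\rho>0$.

Let $\Omega$ be the ball of radius $d$ about the origin. Let $\Pi$ be a Poisson process on $\Omega$ with constant intensity
$$\ell=\mathrm e^{\kappa d}(2\pi b)^{-d/2}.$$
Give its points independent standard Gaussian marks $\xi_p$, and define
$$\mathfrak m=\frac1\ell\sum_{p\in\Pi}\Big(1+\frac{\xi_p}d\Big)\delta_p+\mathrm{Leb}|_{\Omega^c},\qquad U=\gamma_b*\mathfrak m .$$

**Lemma 6.** *Let $\mathcal G$ be the event that all $|\xi_p|\le d/2$ and that $\sup|\partial^\beta(U-1)|\le\mathrm e^{-\kappa d/4}$ for all multi-indices with $|\beta|\le2$. Then $\mathbb P(\mathcal G)\to1$.*

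*Proof.* The expected number of points is $\mathrm e^{O(d\log d)}$. So with probability tending to one, there are at most $\mathrm e^{d^{3/2}}$ points and all $|\xi_p|\le d/2$. We may therefore replace $\xi_p$ by the centered variable $\xi_p1_{|\xi_p|\le d/2}$.

For $|\beta|\le3$ we have $\|\partial^\beta\gamma_b\|_\infty=O((2\pi b)^{-d/2})$ and $\|\partial^\beta\gamma_b\|_1=O(1)$, with constants independent of $d$. At a fixed point, $\partial^\beta(U-1)$ is thus a centered Poisson sum whose terms and variance are both $O(\mathrm e^{-\kappa d})$. By Bernstein's inequality, its modulus exceeds $\frac12\mathrm e^{-\kappa d/4}$ with probability at most $2\exp(-c'\mathrm e^{\kappa d/2})$, for some $c'>0$.

Take a union bound over an $\mathrm e^{-d^2}$-net of the ball of radius $2d$, which has $\mathrm e^{O(d^3)}$ points. The bound extends to the whole ball, because the functions are $\mathrm e^{O(d^{3/2})}$-Lipschitz.

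Finally, $U-1$ is the convolution of $\gamma_b$ with a signed measure on $\Omega$ of total variation $\mathrm e^{O(d^{3/2})}$. At distance at least $d$ from the origin, $|\partial^\beta\gamma_b|\le\mathrm e^{-d^2/4}$ for large $d$. This handles the points outside the ball of radius $2d$. ∎

On $\mathcal G$ we define the prior $\mu=Z^{-1}\gamma_s\,\mathfrak m$. Its normalizing constant is $Z=\int\gamma_{s-b}\,U=1+o(1)$. The identity $\gamma_s(x)\gamma_1(z-x)=\gamma_{s+1}(z)\gamma_b(x-bz)$ gives
$$p(z)=Z^{-1}\gamma_{s+1}(z)\,U(bz),\qquad D(z)=bz+b\,\frac{\nabla U(bz)}{U(bz)} . \tag{14}$$
Statement 1 of Theorem 5 follows for every $c<\kappa/4$.

Since $p/\gamma_{s+1}\to1$ uniformly, we also have $\int\|x\|^2\,\mathrm d\mu=(1+o(1))sd$. As $h_\tau(b)=s/(s+\tau)$, the estimate $h_\tau(b)y$ has risk $(1+o(1))vd$. This is the second half of statement 3.

For the remaining statements we pass to a *planted experiment*. Draw $x\sim\mathcal N(0,sI)$ and $y=x+\sqrt\tau g$ independently of $\mathfrak m$, together with an independent standard Gaussian $\xi'$. Set
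$$\mathfrak m_x=\mathfrak m+\frac w\ell\,\delta_x,\qquad w=\Big(1+\frac{\xi'}d\Big)1_{\{x\in\Omega,\ |\xi'|\le d/2\}}\in[0,\tfrac32].$$

Mecke's formula [9, Theorem 4.1] states that $\mathbb E\sum_{p\in\Pi}G(p,\Pi)=\int\mathbb E\,G(p,\Pi\cup\{p\})\,\Lambda(\mathrm dp)$ for a Poisson process of intensity measure $\Lambda$ and $G\ge0$. We apply it to the marked process. On $\mathcal G$ we have $Z\ge\frac12$ and all weights $1+\xi_p/d$ are at most $\frac32$. Hence every measurable $\Psi\ge0$ satisfies
$$\mathbb E\Big[1_{\mathcal G}\int\mathbb E_g\Psi(x,x+\sqrt\tau g,\mathfrak m)\,\mathrm d\mu(x)\Big]\le3\,\mathbb E\,\Psi(x,y,\mathfrak m_x). \tag{15}$$
In the planted experiment, the law of $x$ given $(y,\mathfrak m)$ is $\mathcal N(\bar x,vI)$, where $\bar x=h_\tau(b)y$.

### 4.2 Sums of few Gaussians cannot isolate an atom

Let $\mathcal F_N$ consist of all linear combinations of at most $N$ translates of $\gamma_b$ and their first partial derivatives. Write $\|F\|_\Pi^2=\sum_{p\in\Pi}F(p)^2$. The next lemma says that the value of any $F\in\mathcal F_N$ at the planted point is usually negligible compared with $\|F\|_\Pi$.

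We use the tail bound $\mathbb P(|\chi_d^2/d-1|>\theta)\le2\mathrm e^{-\theta^2d/8}$ for $0<\theta<1$, and two results from learning theory.

- Suppose that a class of sets has $k$ real parameters, and that membership can be decided with $L$ arithmetic operations, comparisons and exponentials. Then its VC dimension is at most $L^2k(k+19\log_29k)$ ([7]; see [1, Theorem 8.14]).
- Over a class of VC dimension $V$, the empirical frequencies of $M$ independent samples differ from the true probabilities by $O(\sqrt{V/M})$, uniformly and in expectation [16, Theorem 8.3.23].

**Lemma 7.** *Let $c>0$ be sufficiently small, $N\le\mathrm e^{cd}$ and $\|\bar x\|\le d/2$. With probability $1-o(1)$ over $\Pi$, uniformly in $\bar x$, every $F\in\mathcal F_N$ satisfies*
$$\mathbb P_{x\sim\mathcal N(\bar x,vI)}\big(|F(x)|>\mathrm e^{-2cd}\|F\|_\Pi\big)\le2\mathrm e^{-2cd}. \tag{16}$$

*Proof.* By (13), $\Gamma=\kappa+\rho-\frac12\log2$ is positive. Put $\theta=\min\{\Gamma/4,\,0.01\}$ and let $c\le\theta^2/100$. Set $n=N(d+1)$, so that $n(n+1)\le\mathrm e^{3cd}$ for large $d$. Each $F\in\mathcal F_N$ can be written as
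$$F(x)=\mathrm e^{-\|x-\bar x\|^2/(2b)}f(x),\qquad f(x)=\sum_{j=1}^N(\alpha_j+\langle\beta_j,x\rangle)\,\mathrm e^{\langle\zeta_j,x\rangle}.$$

*Large values of $f$ spread outwards.* The function $f$ lies in a translation-invariant space of dimension at most $n$. For any $x$ and $u_0,\dots,u_n$, the matrix $\big(f(x+u_i-u_j)\big)_{i,j}$ is therefore singular, and so it is not strictly diagonally dominant. Its diagonal entries equal $f(x)$, so some off-diagonal entry has modulus at least $|f(x)|/n$.

Since $v<b/2$, we can take the $u_i$ independent with law $\mathcal N(0,\frac12(\frac b2-v)I)$. If $x\sim\mathcal N(\bar x,vI)$ is independent of them, each off-diagonal argument has law $\nu=\mathcal N(\bar x,\frac b2I)$. A union bound gives
$$\nu(|f|\ge t/n)\ge\mathrm e^{-3cd}\,\mathbb P(|f(x)|\ge t)\qquad\text{for all }t>0. \tag{17}$$

*The process $\Pi$ samples all level sets.* Consider the shell
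$$S=\{x:(1-\theta)bd/2\le\|x-\bar x\|^2\le(1+\theta)bd/2\},$$
which lies in $\Omega$ for large $d$. We have $\nu(S^c)\le2\mathrm e^{-\theta^2d/8}$. On $S$, the density of $\nu$ is within a factor $\mathrm e^{\theta d/2}$ of $1/K$, where $K=(\pi\mathrm eb)^{d/2}$. Since $\ell K=\mathrm e^{\kappa d}(\mathrm e/2)^{d/2}$, it follows that
$$|S|\le K\mathrm e^{\theta d/2},\qquad\ell|S|\ge\mathrm e^{0.14d}.$$

With probability $1-o(1)$, the shell contains at least $\ell|S|/2$ points of $\Pi$. Given their number, these points are independent and uniform. The sets $E=\{|f|\ge t\}$, as $f$ and $t$ vary, form a class of VC dimension $O((Nd)^4)\le\mathrm e^{5cd}$. By Markov's inequality, with probability $1-o(1)$ all their frequencies in $S$ are accurate to within $\mathrm e^{-0.05d}$. We work on this event from now on. It implies
$$\#(\Pi\cap E\cap S)\ge\tfrac14\ell\,|E\cap S|\qquad\text{whenever }|E\cap S|\ge2\mathrm e^{-0.05d}|S|. \tag{18}$$

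*Conclusion.* Suppose that $\mathbb P(|f(x)|\ge t)\ge\mathrm e^{-2cd}$, and let $E=\{|f|\ge t/n\}$. By (17), $\nu(E)\ge\mathrm e^{-5cd}$, so $\nu(E\cap S)\ge\frac12\mathrm e^{-5cd}$. Hence
$$|E\cap S|\ge\tfrac12K\mathrm e^{-5cd-\theta d/2},$$
and (18) applies. On $E\cap S$ we have $F^2\ge(t/n)^2\mathrm e^{-(1+\theta)d/2}$. Therefore
$$\|F\|_\Pi^2\ge\tfrac18\,t^2\,\mathrm e^{(\Gamma-\rho-\theta-8c)d}.$$
By contraposition, outside an event of probability $\mathrm e^{-2cd}$,
$$f(x)^2\le8\|F\|_\Pi^2\,\mathrm e^{-(\Gamma-\rho-\theta-8c)d}.$$
Outside another such event, $\|x-\bar x\|^2/b\ge(\rho-\theta)d$. When both bounds hold,
$$F(x)^2\le8\,\mathrm e^{-(\Gamma-2\theta-8c)d}\|F\|_\Pi^2\le\mathrm e^{-4cd}\|F\|_\Pi^2 ,$$
because $\Gamma-2\theta\ge2\theta>12c$. ∎

A non-zero $F\in\mathcal F_N$ is analytic, and so it is non-zero almost everywhere. Thus (16) also shows that $\|F\|_\Pi>0$ for such $F$.

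### 4.3 Proof of Theorem 5

*The Bayes risk is small.* By (13), we can fix $\theta'>0$ with $\mathrm e^{2\kappa+1}\rho(1+\theta')<1$. Let $B$ be the ball about $\bar x$ of squared radius $(1+\theta')vd$. Consider the estimator that returns the atom of the prior in $B$ if there is exactly one, and $\bar x$ otherwise. Its error is at most $\|x-\bar x\|+\sqrt{(1+\theta')vd}$.

In the planted experiment, this error is zero unless $w=0$, or $x\notin B$, or $\Pi$ meets $B$. The first two events have exponentially small probability. So does the third, since a ball of radius $R$ has volume at most $(2\pi\mathrm eR^2/d)^{d/2}$, and hence
$$\ell|B|\le\big(\mathrm e^{2\kappa+1}\rho(1+\theta')\big)^{d/2}.$$
By the Cauchy–Schwarz inequality, the expected squared error is exponentially small. Now (15) and Markov's inequality show that statement 2 holds with probability $1-o(1)$, provided that $c$ is small enough.

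*The filter does not find the planted point.* For a signed measure, let the denoiser be defined by the second formula in (14), with value $0$ where $U(bz)=0$. We compare the run of the filter on $\mathfrak m_x$ with its run on $\mathfrak m$, which we call the *null experiment*. Both runs receive the same $y$.

We may reveal $\Pi$ to the filter, and answer each call at $z$ with $U(bz)$ and $\nabla U(bz)$. The answers are then integrals of at most $n=N(d+1)$ adaptively chosen functions, whose span lies in $\mathcal F_N$. With probability $1-o(1)$, we have $\|\bar x\|\le d/2$ and the conclusion of Lemma 7 holds. This event depends only on $(y,\Pi)$, and we restrict to it.

Discard each queried function that is a linear combination of earlier ones. Orthonormalize the others successively in $\|\cdot\|_\Pi$, obtaining $F_1,F_2,\dots$. After subtracting known terms and rescaling, the answers are equivalent to
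$$o_j=\sum_{p\in\Pi}F_j(p)\,\xi_p+d\,w\,F_j(x)$$
in the planted experiment. In the null experiment the last term is absent. In both, $F_j$ is the same function of $y$, $\Pi$, the filter's random seed and $o_1,\dots,o_{j-1}$.

Condition on $x,y,w,\Pi$ and the seed. The vector $F_j|_\Pi$ is a unit vector that is determined by the past and orthogonal to its predecessors. Given the past, $o_j$ therefore has law $\mathcal N(d\,wF_j(x),1)$ in the planted experiment and law $\mathcal N(0,1)$ in the null experiment. Coupling the two runs step by step, we can make them agree except with probability at most
$$\mathbb E_{\mathrm{null}}\sum_{j\le n}\min\{1,\tfrac32d\,|F_j(x)|\}.$$
In the null experiment, $x$ has law $\mathcal N(\bar x,vI)$ given everything that the filter sees. By (16), the last expression is at most
$$n\,(2+\tfrac32d)\,\mathrm e^{-2cd}=o(1).$$

Say that the filter *succeeds* if its squared error is at most $(1-d^{-1/3})vd$. Among balls of a given radius, $\mathcal N(\bar x,vI)$ gives the largest mass to the one centered at $\bar x$. So the filter succeeds in the null experiment with probability at most
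$$\mathbb P\big(\chi_d^2\le(1-d^{-1/3})d\big)=o(1).$$
By the coupling, it also succeeds with probability $o(1)$ in the planted experiment.

Apply (15) and Markov's inequality once more. With probability $1-o(1)$ over $\mathfrak m$, the event $\mathcal G$ holds and the success probability under $\mu$ is $o(1)$. The risk is then at least $(1-o(1))vd$. All estimates are uniform over filters, so for each filter some realization of $\mathfrak m$ satisfies statements 1–3 simultaneously. ∎

## 5 Conclusions

Spectral filtering has a non-linear counterpart with a statistical guarantee. For a non-expansive posterior-mean denoiser, it stays within a dimension-free factor of the Bayes risk whenever the noise variance exceeds $\sigma^2/\mathrm e$. Below this value, no procedure with subexponentially many calls does so for all such priors, and on the priors of Theorem 5 the linear filter of [5] is asymptotically the best available. This does not contradict convergence as the noise vanishes. It shows that a method built on one denoiser cannot in general remain near-optimal along the way.

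We have not settled the endpoint $\tau=1/\mathrm e$, or whether the factor $\tau/(1+\log\tau)$ is optimal. The threshold is sharp for the class of non-expansive denoisers, but its exact value for a fixed contraction constant $b<1$ remains open. It would also be useful to extend Theorem 3 to denoisers that only approximate the posterior mean.

## References

1. Anthony, M., Bartlett, P.L.: *Neural Network Learning: Theoretical Foundations*. Cambridge University Press (1999)
2. Chen, Y., Eldan, R.: Localization schemes: a framework for proving mixing bounds for Markov chains. In: FOCS (2022)
3. Ebner, A., Haltmeier, M.: Plug-and-play image reconstruction is a convergent regularization method. IEEE Trans. Image Process. (2024). arXiv:2212.06881
4. Gribonval, R.: Should penalized least squares regression be interpreted as maximum a posteriori estimation? IEEE Trans. Signal Process. 59 (2011)
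5. Hauptmann, A., Mukherjee, S., Schönlieb, C.-B., Sherry, F.: Convergent regularization in inverse problems and linear plug-and-play denoisers. Found. Comput. Math. (2024). arXiv:2307.09441
6. Hurault, S., Chambolle, A., Leclaire, A., Papadakis, N.: A relaxed proximal gradient descent algorithm for convergent plug-and-play with proximal denoiser. In: SSVM (2023). arXiv:2301.13731
7. Karpinski, M., Macintyre, A.: Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. J. Comput. Syst. Sci. 54 (1997)
8. Khelifa, N., Schönlieb, C.-B., Sherry, F.: Enhanced denoising and convergent regularisation using Tweedie scaling. arXiv:2503.05956 (2025)
9. Last, G., Penrose, M.: *Lectures on the Poisson Process*. Cambridge University Press (2017)
10. Liang, W., Wen, C., Lu, J.: The prior-force family of implicit denoiser priors and its decisions in linear inverse problems. arXiv:2611.00183 (2026)
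11. Ling, C., Belfiore, J.-C.: Achieving AWGN channel capacity with lattice Gaussian coding. IEEE Trans. Inf. Theory 60 (2014)
12. Liu, K.: Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926 (2026)
13. Mourtada, J.: Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279 (2023)
14. Poltyrev, G.: On coding without restrictions for the AWGN channel. IEEE Trans. Inf. Theory 40 (1994)
15. Venkatakrishnan, S.V., Bouman, C.A., Wohlberg, B.: Plug-and-play priors for model based reconstruction. In: IEEE GlobalSIP (2013)
16. Vershynin, R.: *High-Dimensional Probability*, 1st edn. Cambridge University Press (2018)
17. Wolf, T., Fadili, J., Guo, J., He, R.Y.: Physics matters in PnP: recovery guarantees with the MMSE and NN denoisers. arXiv:2607.29525 (2026)
18. Xu, X., Liu, J., Sun, Y., Wohlberg, B., Kamilov, U.S.: Boosting the performance of plug-and-play priors via denoiser scaling. In: Asilomar Conference on Signals, Systems, and Computers (2020)
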